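# On efficient solutions and generic weights for nonconvex energy densities of scalar functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(x,s,\xi)$ be a Carathéodory integrand with standard $p$-growth, $1<p<\infty$, which is differentiable in $\xi$. We minimize the mapping $u\mapsto f(\cdot,u,\nabla u)$ over a Dirichlet class of real-valued functions, with respect to the cone of non-negative elements of $L^1$. We prove that efficient solutions exist whenever the global minimum points of each $f(x,s,\cdot)$ form a convex set. No other convexity and no weak lower semicontinuity are required. For integrands $f_0(\xi)+g(x,s)$, the condition is also necessary for solvability with all bounded continuous $g$ and all boundary data. Existence follows from a scalar theorem: under the same assumptions, $\int\lambda f(x,u,\nabla u)\,dx$ attains its minimum for a dense $G_\delta$ set of positive continuous weights $\lambda$, depending on $f$ and on the boundary datum.

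**Keywords:** vector optimization, efficient solutions, nonconvex variational problems, generic existence, laminates.

## Introduction

Existence theorems of vector optimization usually combine compactness with some vector form of lower semicontinuity, such as lower, quasi lower or order lower semicontinuity (see [1, 2, 8, 16]). Kogut, Manzo and Nechay [14] pointed out that many solvable problems have none of these properties, and that the natural cones of Lebesgue spaces have no interior points. They introduced $\Lambda_\tau$-lower semicontinuity and looked for solutions whose values remain minimal in the strong or weak closure of the image.

We study this question for the basic $L^1$-valued mapping of the calculus of variations, the energy density
$$F(u)=f(\cdot,u,\nabla u).$$
Here $u$ is a real-valued function with prescribed boundary values, and one function is preferred to another if its density is no larger almost everywhere. With respect to weak convergence of $u$, all the semicontinuity properties above can fail, even for a polynomial $f$ with a single well (Example 1).

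We show that they are not needed. Suppose that $f$ is a Carathéodory integrand with standard $p$-growth, differentiable in the gradient variable, and that *the set of global minimum points of each $f(x,s,\cdot)$ is convex*. Then efficient solutions in the sense of [14] exist for every boundary datum. They come from the following scalar result: for a generic positive continuous weight $\lambda$, the integral
$$\int_\Omega\lambda(x)f(x,u,\nabla u)\,dx$$
attains its minimum in the given Dirichlet class (Theorem 2). For $f=f_0(\xi)+g(x,s)$, convexity of the set of minimum points of $f_0$ is also necessary if the vector problem is to be solvable for all bounded continuous $g$ and all data (Theorem 3). Without any condition on the minimum points, we prove that a generic weight confines microstructure to the set where the relaxed flux vanishes (Theorem 1).

These results are of a different kind from the known attainment theorems for nonconvex multiple integrals. Cellina [4] and Friesecke [12] showed that, for $f=f(\xi)$ and an affine datum at whose gradient $f>f^{**}$, attainment requires the convex envelope $f^{**}$ to be affine near that gradient. Existence theorems for integrands depending on $x$ or $u$ rest on affinity assumptions of this type [3, 9]. Generic existence theorems typically perturb the whole integrand [13] or add a linear functional of the gradient [6, 19]. Such perturbations distinguish between competing gradients.

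A weight cannot distinguish between two gradients with the same energy, and it leaves the shape of the sublevel sets of $f(x,s,\cdot)$ unchanged. The usual variational principles, applied to weights, give at best strong convergence of the densities along minimizing sequences. This does not exclude oscillation of the gradients. We know of no earlier result on generic weights for general integrands.

The proof replaces a weight by a fine laminate of many slightly different weights. The differences create a small oscillation of the gradient along the flux. Through the geometry of the layers, this oscillation determines the oscillation in all other directions, and the layers can be arranged to drive the gradient to extreme points. We borrow laminates and the harmonic mean construction from homogenization [15], and the rounding argument from the Shapley–Folkman lemma [18]. The use of a semicontinuous measure of non-extremality comes from the Baire category method for differential inclusions [5].

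Section 1 fixes the notation and the class of integrands. Section 2 states the vector optimization problem and gives a motivating example. Section 3 contains a semicontinuity lemma and the construction of layers. Section 4 studies an auxiliary problem with several phases. The existence theorems are proved in Section 5, which ends with two examples on the role of the hypotheses.

## 1 Preliminaries and notation

Let $\Omega\subset\mathbb R^n$ be a non-empty bounded open set, $1<p<\infty$ and $q=p/(p-1)$. Given a real-valued $u_0\in W^{1,p}(\Omega)$, we put
$$X_\partial=u_0+W^{1,p}_0(\Omega).$$
Weakly convergent sequences in $X_\partial$ converge strongly in $L^p$. Integrals are over $\Omega$ unless otherwise indicated. The symbol $D$ denotes the derivative in $\xi$, and $c,C$ denote positive constants that may change from line to line.

**Definition 1.** An integrand $f:\Omega\times\mathbb R\times\mathbb R^n\to\mathbb R$ is *admissible* if it is measurable in $x$ and, for a.e. $x$, is continuous in $(s,\xi)$, is differentiable in $\xi$, and satisfies
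$$c|\xi|^p-a(x)^{p-1}\big(a(x)+|s|\big)\le f(x,s,\xi)\le CN^p,\qquad N=a(x)+|s|+|\xi|,\tag{1}$$
with a fixed non-negative $a\in L^p(\Omega)$. We call it *convex* if it is convex in $\xi$.

By (1) and Poincaré's inequality, $\int\lambda f(x,u,\nabla u)$ is bounded below and coercive on $X_\partial$, uniformly for weights $\lambda$ between two fixed positive constants. We denote by $Z(x,s)$ the set of global minimum points of $f(x,s,\cdot)$, and by $f^{**}$ the convex envelope in $\xi$. The following facts are classical.

**Lemma 1.** *If $f$ is admissible, then $h=f^{**}$ is admissible. If $f(x,s,\xi)>h(x,s,\xi)$, then $h(x,s,\cdot)$ is affine on a non-degenerate segment centred at $\xi$. If $Dh(x,s,\xi)=0$, then $\xi\in\operatorname{co}Z(x,s)$.*

*Proof.* The bounds (1) pass to $h$. For fixed $x$, the suprema defining $f^*$ and $f^{**}$ are attained in locally uniformly bounded sets, by (1). Hence both are Carathéodory functions.

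Fix $(x,s)$. By superlinearity, there is a finite convex combination $\xi=\sum t_i\xi_i$, with all $t_i>0$, such that $h(\xi)=\sum t_if(\xi_i)$; see [7, Ch. IX]. An affine function $\ell$ supporting $h$ at $\xi$ therefore touches $f$ from below at every $\xi_i$. Thus $D\ell=Df(\xi_1)$. So $h$ has a unique subgradient at $\xi$ and is differentiable there.

Moreover, $h=\ell$ on $\operatorname{co}\{\xi_i\}$, which contains $\xi$ in its relative interior. This set is not a point if $f(\xi)>h(\xi)$. Finally, if $D\ell=0$, every $\xi_i$ belongs to $Z$. ∎

Let $h$ be any convex admissible integrand. Then $Dh$ is a Carathéodory function. Put
$$B(x,s,\xi;\zeta)=h(x,s,\xi+\zeta)-h(x,s,\xi)-Dh(x,s,\xi)\cdot\zeta .$$
Convexity and (1) give
$$|Dh|\le CN^{p-1},\qquad B(x,s,\xi;\zeta)\ge\max\{0,\ c|\zeta|^p-CN^p\}.\tag{2}$$
In particular, the superposition operators of $h$ and $Dh$ are continuous from $L^p$ to $L^1$ and $L^q$, respectively. The *face through $\xi$* is the compact convex set $\{\xi+\zeta:B(x,s,\xi;\zeta)=0\}$. The derivative $Dh$ is constant on it.

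**Definition 2.** Let $e_1,\dots,e_n$ be the standard basis. Suppressing $(x,s)$, we set
$$\rho(\xi)=\frac1n\sum_{l=1}^n\max\big\{\zeta\cdot e_l:\ |\zeta|\le1,\ h(\xi+\zeta)+h(\xi-\zeta)=2h(\xi)\big\}.$$
The *defect* of $h$ is $d=\rho\,\min\{1,|Dh|\}$.

The $l$-th maximum is the decreasing limit, as $k\to\infty$, of
$$\max_{|\zeta|\le1}\big\{\zeta\cdot e_l-k\,[h(\xi+\zeta)+h(\xi-\zeta)-2h(\xi)]\big\}.$$
So $\rho$ and $d$ take values in $[0,1]$ and are decreasing limits of bounded Carathéodory functions.

If a segment is centred in a face, then $h$ is affine on it exactly when it lies in that face. Hence $\rho$ and $d$ are concave on each face, and $\rho(\xi)=0$ exactly when $\xi$ is an extreme point of its face.

We use three standard tools.

1. *Fort's theorem* [11]. An upper semicontinuous multifunction with non-empty compact values, from a complete metric space to a metric space, is lower semicontinuous at the points of a residual set.
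2. *Young measures* [10, Ch. 8]. A bounded sequence in $L^1(\Omega;\mathbb R^r)$ has a subsequence $w_k$ generating probability measures $\mu_x$. For Carathéodory $\phi\ge0$ one has $\liminf\int\phi(x,w_k)\ge\iint\phi\,d\mu_x\,dx$. For $\phi$ of either sign, the integrals converge to this double integral if $\phi(\cdot,w_k)$ is equi-integrable.
3. *Measurable selection* [17, Ch. 14]. The minimizers of a Carathéodory function over a measurable closed-valued multifunction form a measurable multifunction. It has a measurable selection if its values are non-empty.

## 2 The vector optimization problem

Let $Y=L^1(\Omega)$ be ordered by the cone $\Lambda=\{y\in Y:y\ge0\text{ a.e.}\}$, whose interior is empty. For an admissible $f$ we consider the problem
$$\text{minimize } F(u)=f(\cdot,u,\nabla u)\ \text{ with respect to }\Lambda,\qquad u\in X_\partial .\tag{3}$$
Let $\tau=s$ or $\tau=w$ denote the strong or the weak topology of $Y$.

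**Definition 3** ([14]). A function $u\in X_\partial$ is a *$\Lambda_\tau$-efficient solution* of (3) if
$$\operatorname{cl}_\tau F(X_\partial)\cap\big(F(u)-\Lambda\big)=\{F(u)\}.$$
The set of these solutions is denoted by $\mathrm{Sol}_\tau$.

We have $\mathrm{Sol}_w\subset\mathrm{Sol}_s$, and every element of $\mathrm{Sol}_s$ is Pareto optimal in the ordinary sense.

**Remark 1.** If $\lambda\in L^\infty(\Omega)$ is positive a.e. and $u$ minimizes $\int\lambda F$ on $X_\partial$, then $u\in\mathrm{Sol}_w$. Indeed, the inequality $\int\lambda y\ge\int\lambda F(u)$ extends from $F(X_\partial)$ to its weak closure. Together with $y\le F(u)$, it forces $y=F(u)$.

The next example shows why such a weight is not easy to find.

**Example 1.** Let $\Omega=(0,1)^2$, $p=4$, $u_0(x)=x_1$ and $F(u)=W(\nabla u)$, where
$$W(r_1,r_2)=r_1^4+(r_2^2-r_1^2)^2 .$$
This integrand is admissible and $Z=\{0\}$. The functions
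$$u_k=x_1+\min\{\operatorname{dist}(x_2,k^{-1}\mathbb Z),\,x_1,\,1-x_1\}$$
converge weakly to $u_0$ in $X_\partial$. We have $F(u_k)\to1$ strongly in $L^1$, whereas $F(u_0)=2$.

Thus $F(u_0)$ is strictly dominated by a cluster value. Consequently $F$ is not weakly $\Lambda_\tau$-lower semicontinuous in the sense of [14], and it is neither lower nor order lower semicontinuous for weak convergence. It is not quasi lower semicontinuous either. Indeed, along a subsequence the function $b=1+\sum_k|F(u_k)-1|$ has integral less than $2$, so the set $\{F\le b\}$ contains that subsequence but not $u_0$. Moreover, no positive weight makes $\int\lambda F$ weakly lower semicontinuous.

For $\lambda=1$ there is no minimizer. We have $\int F(u)\ge\int(\partial_1u)^4\ge1$, and $1$ is the infimum. Equality would force $\partial_1u=1$, hence $u=u_0$, but $\int F(u_0)=2$.

## 3 Lower semicontinuity and layered sequences

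We begin with the classical semicontinuity theorem for convex integrands, together with its equality case in the spirit of Visintin [20].

**Lemma 2.** *Let $h$ be convex and admissible. Suppose that:*

- *$v_k\to v$ in $L^p$, and $\zeta_k$ is bounded in $L^p(\Omega;\mathbb R^n)$;*
- *$\omega_k$ are characteristic functions converging weakly\* to a constant $t\in(0,1]$, and $\omega_k\zeta_k\rightharpoonup t\xi$ in $L^p$;*
- *$\lambda_k,\lambda$ lie between two positive constants, and $\omega_k(\lambda_k-\lambda)\to0$ in measure.*

*Then*
$$\liminf_k\int\omega_k\lambda_kh(x,v_k,\zeta_k)\ge t\int\lambda h(x,v,\xi).\tag{4}$$
*If the integrals on the left converge to the right-hand side, then:*

(a) *$\limsup_k\int\omega_k\,d(x,v_k,\zeta_k)\le t\int d(x,v,\xi)$;*

(b) *if $\omega_k\equiv1$, then $Dh(x,v_k,\zeta_k)\to Dh(x,v,\xi)$ in $L^q$;*

(c) *if $\omega_k\equiv1$ and $\rho(x,v,\xi)=0$ a.e., then $\zeta_k\to\xi$ in $L^p$.*

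*The same holds with $\Omega$ replaced by a measurable subset.*

*Proof.* With $B_k=B(x,v_k,\xi;\zeta_k-\xi)\ge0$, write
$$h(x,v_k,\zeta_k)=h(x,v_k,\xi)+Dh(x,v_k,\xi)\cdot(\zeta_k-\xi)+B_k .$$
The functions $h(x,v_k,\xi)$ and $Dh(x,v_k,\xi)$ converge strongly in $L^1$ and $L^q$, and $\omega_k(\zeta_k-\xi)\rightharpoonup0$. Hence
$$\int\omega_k\lambda_kh(x,v_k,\zeta_k)=t\int\lambda h(x,v,\xi)+\int\omega_k\lambda_kB_k+o(1).$$
This proves (4).

In the equality case, $\omega_kB_k\to0$ in $L^1$. By (2), the sequence $\omega_k|\zeta_k|^p$ is equi-integrable. From any subsequence, extract one along which $(\omega_k,v_k,\zeta_k)$ generates a Young measure. Its part over $\{\omega=1\}$ is $t\,\delta_{v(x)}\otimes\mu_x$, where $\mu_x$ is a probability measure with barycentre $\xi(x)$. Since $\omega_kB_k\to0$, the measure $\mu_x$ is carried by the face through $\xi(x)$.

The defect is a decreasing limit of bounded Carathéodory functions and is concave on this face. Therefore
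$$\limsup_k\int\omega_k\,d(x,v_k,\zeta_k)\le t\iint d(x,v,\cdot)\,d\mu_x\,dx\le t\int d(x,v,\xi),$$
which gives (a).

The derivative $Dh$ is constant on the face, and $\mu_x=\delta_{\xi(x)}$ wherever $\rho=0$. This gives convergence in measure in (b) and (c). Equi-integrability gives convergence in norm. ∎

We need laminates whose normal is only a measurable function of $x$. Let $G=\{\nabla z:z\in W^{1,p}_0(\Omega)\}$, and for $\psi\in L^q(\Omega;\mathbb R^n)$ put
$$[\psi]=\sup\Big\{\int\psi\cdot\zeta:\ \zeta\in G,\ \|\zeta\|_p\le1\Big\}.$$
Fix sequences $\phi_r,\beta_r,\psi_r$ that are dense in the unit balls of $L^1(\Omega)$, $L^p(\Omega)$ and $L^q(\Omega;\mathbb R^n)$. For a measurable unit vector field $\nu$, let $P_\nu=I-\nu\otimes\nu$ and define a seminorm on $L^\infty(\Omega)$ by
$$\|\theta\|_\nu=\sum_{r\ge1}2^{-r}\Big(\Big|\int\theta\phi_r\Big|+\operatorname{dist}_{L^p}(\theta\beta_r\nu,G)+[\theta P_\nu\psi_r]\Big).$$

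**Definition 4.** A sequence $\theta_k$ with $|\theta_k|\le1$ is *$\nu$-layered* if $\|\theta_k\|_\nu\to0$.

By density, this means that each of the three expressions in the sum tends to zero for arbitrary $\phi\in L^1$, $\beta\in L^p$ and $\psi\in L^q$. Thus a $\nu$-layered sequence converges weakly\* to zero and has the following properties.

**(L1)** For every $\beta\in L^p$ there are $z_k\rightharpoonup0$ in $W_0^{1,p}$ with $\nabla z_k-\theta_k\beta\nu\to0$ in $L^p$.

**(L2)** If $v_k$ is bounded in $X_\partial$, every weak cluster point of $\theta_k\nabla v_k$ is a.e. a multiple of $\nu$.

For (L2), observe that for every $\psi\in L^q$,
$$\int\theta_kP_\nu\psi\cdot\nabla v_k=\int\theta_kP_\nu\psi\cdot\nabla u_0+O\big([\theta_kP_\nu\psi]\big)\to0 .$$

**Lemma 3.** *Let $\nu$ be a measurable unit vector field, let $A\subset\Omega$ be measurable, and let $t\in(0,1)$, $\delta>0$. There is a measurable $E\subset A$ such that $\|1_E-t1_A\|_\nu<\delta$.*

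*Proof.* For $|\theta|\le1$ we have $\big|\|\theta\|_\nu-\|\theta\|_{\nu'}\big|\le3\|\nu-\nu'\|_\infty$. So we may assume that $\nu$ takes finitely many values. By splitting $A$ and using the triangle inequality, we may then assume that $\nu$ is constant.

Let $\theta$ be the $1$-periodic function equal to $1-t$ on $[0,t)$ and to $-t$ on $[t,1)$. Let $\Theta$ be a periodic primitive of $\theta$, and put $\theta_k(x)=\theta(k\nu\cdot x)$. Then $\theta_k\to0$ weakly\*. For smooth compactly supported $\beta$ and $\psi$,
$$\nabla\big(k^{-1}\beta\,\Theta(k\nu\cdot x)\big)=\theta_k\beta\nu+O(1/k),\qquad\operatorname{div}(\theta_kP_\nu\psi)=\theta_k\operatorname{div}(P_\nu\psi).$$
The last function tends weakly to zero in $L^q$. Since $W_0^{1,p}$ embeds compactly in $L^p$, we get $[\theta_kP_\nu\psi]\to0$.

By density, $\theta_k$ is $\nu$-layered. Multiplying the test functions by $1_A$ shows that $1_A\theta_k$ is also $\nu$-layered. Each $1_A\theta_k$ has the form $1_E-t1_A$. ∎

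## 4 The problem with several phases

In this section we fix a convex admissible $h$, a weight $\lambda$ between two positive constants, an integer $m\ge2$ and $\varepsilon\in(0,1)$. Put
$$T=\{\alpha\in\mathbb R^m:\ 1<\alpha_1<\dots<\alpha_m<1+\varepsilon\}.$$
Let $\mathcal A$ be the space of measurable maps $\alpha:\Omega\to T$, with convergence in measure. Since $T$ is completely metrizable, so is $\mathcal A$.

A *state* is a tuple $U=(u,\xi_1,\dots,\xi_m)$ with
$$u\in X_\partial,\qquad\xi_i\in L^p(\Omega;\mathbb R^n),\qquad\frac1m\sum_i\xi_i=\nabla u .$$
We write $h_i(U)=h(x,u,\xi_i)$ and minimize
$$\mathcal J_\alpha(U)=\frac1m\sum_i\int\lambda\alpha_ih_i(U).$$
Let $M(\alpha)$ be the minimum and $S(\alpha)$ the set of minimizers. By (1) and (4), the sets $S(\alpha)$ are non-empty and weakly compact. They lie in a closed ball $K$ that does not depend on $\alpha$ or $\varepsilon$. We give $K$ its weak topology, which is compact and metrizable. By (4) and dominated convergence, $S$ has closed graph, so it is upper semicontinuous.

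For fixed $\alpha$, define
$$\hat h(x,s,\xi)=\min\Big\{\frac{\lambda(x)}m\sum_i\alpha_i(x)h(x,s,\xi_i):\ \frac1m\sum_i\xi_i=\xi\Big\}.$$
We call a minimizing tuple an *optimal splitting* of $\xi$. By (1), it satisfies $\sum|\xi_i|^p\le CN^p$. It follows that $\hat h$ is a convex Carathéodory integrand with bounds of the form (1).

For an optimal splitting and any $i$,
$$\hat h(\xi+\zeta)\le\hat h(\xi)+\frac{\lambda\alpha_i}m\big(h(\xi_i+m\zeta)-h(\xi_i)\big).$$
Hence $\hat h$ has only one subgradient at $\xi$. So $\hat h$ is admissible, and
$$D\hat h(x,s,\xi)=\lambda\alpha_iDh(x,s,\xi_i),\qquad i=1,\dots,m.\tag{5}$$

By measurable selection, $U\in S(\alpha)$ if and only if $u$ minimizes $\hat J(v)=\int\hat h(x,v,\nabla v)$ on $X_\partial$ and $(\xi_i(x))$ is a.e. an optimal splitting of $\nabla u(x)$. In particular, $\min\hat J=M(\alpha)$. We call
$$j_v=D\hat h(x,v,\nabla v)$$
the *flux* of $v$.

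Since $h$ need not be convex in $s$, there may be many unrelated minimizers. The next lemma shows that, for a suitable $\alpha$, they agree in the two respects that we need.

**Lemma 4.** *There is $\alpha\in\mathcal A$ such that any two states $U=(u,\dots)$ and $U'=(u',\dots)$ in $S(\alpha)$ satisfy, a.e. in $\Omega$,*
$$h_i(U)=h_i(U')\quad(i=1,\dots,m),\qquad j_{u'}\in\mathbb R\,j_u .$$

*Proof.* By Fort's theorem, choose $\alpha$ at which $S$ is lower semicontinuous, and write $M=M(\alpha)$. For $0<\kappa<1/2$, let $\Omega_\kappa$ be the set where the distance from $\alpha(x)$ to $\mathbb R^m\setminus T$, in the maximum norm, exceeds $2\kappa$. These sets exhaust $\Omega$ as $\kappa\to0$.

*Equality of the energies.* Fix $i$ and a measurable $A\subset\Omega_\kappa$. For $0<t<\kappa$, let $\alpha^t$ be obtained by adding $t1_A$ to $\alpha_i$. There are $U^t\in S(\alpha^t)$ with $U^t\rightharpoonup U$ as $t\to0$. Adding the inequalities $\mathcal J_{\alpha^t}(U^t)\le\mathcal J_{\alpha^t}(U')$ and $\mathcal J_\alpha(U')\le\mathcal J_\alpha(U^t)$ gives
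$$\int_A\lambda h_i(U^t)\le\int_A\lambda h_i(U').$$
By (4), the same inequality holds with $U$ in place of $U^t$. Since $A$ and $\kappa$ are arbitrary and $U,U'$ may be interchanged, $h_i(U)=h_i(U')$.

*Parallel fluxes.* Suppose that $j_{u'}\notin\mathbb Rj_u$ on a set $A\subset\Omega_\kappa$ of positive measure. Choose a measurable unit field $\nu$ such that
$$j_u\cdot\nu=0,\qquad j_{u'}\cdot\nu>0\qquad\text{on }A.$$
We show that sparse layers with normal $\nu$ lower the energy near $u'$ by more than they can lower it near $u$.

For $t\in(0,1/2)$, Lemma 3 gives a $\nu$-layered sequence $\theta_k=1_{E_k}-t$. Put $w_k=1-\kappa1_A\theta_k$. Then $w_k\alpha\in\mathcal A$, the integrand associated with $w_k\alpha$ is $w_k\hat h$, and
$$\limsup_k\|w_k\alpha-\alpha\|_1\le Ct.\tag{6}$$
The function $w_k$ equals $w^+=1-\kappa(1-t)1_A$ on $E_k$, and $w^-=1+\kappa t1_A$ elsewhere. For $v\in X_\partial$ and $\beta\in L^p$, set
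$$I_t(v,\beta)=\int tw^+\hat h\big(x,v,\nabla v+(1-t)\beta\nu\big)+(1-t)w^-\hat h\big(x,v,\nabla v-t\beta\nu\big).$$
Let $B_v(\zeta)$ denote the remainder $B(x,v,\nabla v;\zeta)$ formed with $\hat h$. Expanding at $\nabla v$, we obtain
$$\begin{aligned}I_t(v,\beta)={}&\hat J(v)-\kappa t(1-t)\int_A\beta\,j_v\cdot\nu\\&+\int tw^+B_v\big((1-t)\beta\nu\big)+(1-t)w^-B_v(-t\beta\nu).\end{aligned}\tag{7}$$

By (L1), $\limsup_kM(w_k\alpha)\le I_t(u',r1_A)$ for every $r>0$. The function $B_{u'}$ is convex and vanishes at $0$, so (7) gives
$$I_t(u',r1_A)\le M+t(1-t)\int_A\big[2B_{u'}(r\nu)+2B_{u'}(-r\nu)-\kappa r\,j_{u'}\cdot\nu\big].$$
By dominated convergence, $\int_AB_{u'}(\pm r\nu)=o(r)$. Fixing $r$ small, we find $c_0>0$, independent of $t$, such that
$$\limsup_kM(w_k\alpha)\le M-c_0t.\tag{8}$$

Now choose in $S(w_k\alpha)$ a state nearest to $U$ in a metric for $K$, and let $v_k$ be its first component. For fixed $t$, property (L2) gives a subsequence and some $\beta\in L^p$ with
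$$v_k\rightharpoonup v^t,\qquad\theta_k\nabla v_k\rightharpoonup t(1-t)\beta\nu .$$
By (6) and the lower semicontinuity of $S$ at $\alpha$, we have $v^t\rightharpoonup u$ as $t\to0$. Also
$$1_{E_k}\nabla v_k\rightharpoonup t\big(\nabla v^t+(1-t)\beta\nu\big),\qquad(1-1_{E_k})\nabla v_k\rightharpoonup(1-t)\big(\nabla v^t-t\beta\nu\big).$$
Applying (4) to both parts and using (8), we get $I_t(v^t,\beta)\le M-c_0t$.

Put $b=(1-t)\beta$. Since $w^+\ge1/2$, formula (7) also gives
$$I_t(v^t,\beta)\ge\hat J(v^t)-t\int_A\big[\kappa b\,j_{v^t}\cdot\nu-\tfrac12B_{v^t}(b\nu)\big].$$
Let $N_t=a+|v^t|+|\nabla v^t|$, which is bounded in $L^p$. By (2), the bracket is non-positive where $|b|\ge CN_t$. Hence it is at most $CN_t|j_{v^t}\cdot\nu|$ everywhere. We conclude that
$$0\le\hat J(v^t)-M\le t\big(C\|j_{v^t}\cdot\nu\|_{L^q(A)}-c_0\big).\tag{9}$$
In particular, $\hat J(v^t)\to M=\hat J(u)$. By Lemma 2(b), $j_{v^t}\to j_u$ in $L^q$. Since $j_u\cdot\nu=0$ on $A$, the right-hand side of (9) is negative for small $t$, a contradiction. ∎

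The *variance* of a splitting $(\xi_i)$ of $\xi$ is $V=\frac1m\sum_i|\xi_i-\xi|^2$. The following pointwise estimate is a form of the Shapley–Folkman argument.

**Lemma 5.** *Let $(\xi_i)$ be an optimal splitting of $\xi$ with variance $V$, and let $V^*$ be the largest variance of an optimal splitting of $\xi$. Then*
$$\frac1m\sum_i\rho(\xi_i)\le\sqrt{V^*-V}+\frac nm .$$

*Proof.* Choose $\zeta_i$ with $\rho(\xi_i)\le|\zeta_i|\le1$ such that $h$ is affine on $[\xi_i-\zeta_i,\xi_i+\zeta_i]$. Let $b$ be a vertex of the polytope
$$\Big\{b\in[-1,1]^m:\ \sum_ib_i\zeta_i=0\Big\}.$$
At most $n$ of its coordinates satisfy $|b_i|<1$.

The tuples $(\xi_i+b_i\zeta_i)$ and $(\xi_i-b_i\zeta_i)$ are splittings of $\xi$ whose costs average to the optimal cost. So both are optimal. Their variances average to $V+\frac1m\sum|b_i\zeta_i|^2$, which is therefore at most $V^*$. Hence
$$\frac1m\sum_i\rho(\xi_i)\le\frac1m\sum_i|b_i\zeta_i|+\frac nm\le\sqrt{V^*-V}+\frac nm .\qquad∎$$

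## 5 Existence theorems for weighted minimizers and efficient solutions

Let $\mathcal W$ be the set of weights with positive essential infimum in either $C(\overline\Omega)$ or $L^\infty(\Omega)$. In both cases $\mathcal W$ is an open subset of a Banach space, and the results below hold for both choices.

**Theorem 1.** *Let $h$ be a convex admissible integrand and let $u_0\in W^{1,p}(\Omega)$. There is a dense $G_\delta$ set $\mathcal W_0\subset\mathcal W$ such that, for $\lambda\in\mathcal W_0$, every minimizer $u$ of*
$$J_\lambda(u)=\int\lambda\,h(x,u,\nabla u)$$
*on $X_\partial$ satisfies $d(x,u,\nabla u)=0$ a.e.*

*In particular, if $h=f^{**}$ with $f$ admissible, then at almost every point*
$$f(x,u,\nabla u)=f^{**}(x,u,\nabla u)\qquad\text{or}\qquad\nabla u\in\operatorname{co}Z(x,u).$$

*Proof.* Minimizers exist by (1) and (4), and the last assertion follows from the first by Lemma 1. Put $\Delta(v)=\int d(x,v,\nabla v)$ and
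$$O_\gamma=\{\lambda\in\mathcal W:\ \Delta(v)<\gamma\text{ for every minimizer }v\text{ of }J_\lambda\}.$$
By Baire's theorem, it suffices to prove that $O_\gamma$ is open and dense for each $\gamma>0$.

*Step 1. Openness.* Let $\lambda_k\to\lambda$ in $\mathcal W$, and let $v_k$ minimize $J_{\lambda_k}$ with $\Delta(v_k)\ge\gamma$. Along a subsequence, $v_k\rightharpoonup v$. For every $w\in X_\partial$,
$$J_\lambda(v)\le\liminf J_{\lambda_k}(v_k)\le\limsup J_{\lambda_k}(v_k)\le J_\lambda(w).$$
Thus $v$ minimizes $J_\lambda$, and $J_{\lambda_k}(v_k)\to J_\lambda(v)$. By Lemma 2(a), $\Delta(v)\ge\gamma$. So the complement of $O_\gamma$ is closed.

*Step 2. Construction of nearby weights.* Fix $\lambda\in\mathcal W$, $m\ge2$ and $\varepsilon\in(0,1)$, and take $\alpha$ from Lemma 4. Below, $C_m$ denotes constants that may depend on $m$ and $\lambda$, but not on $\varepsilon$ or $\alpha$.

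For $U\in S(\alpha)$ with pointwise variance $V$, put
$$Q(U)=\int|j_u|\sqrt V .$$
By (2), (5) and the inclusion $S(\alpha)\subset K$, we have $Q\le C_m$. Choose $U=(u,\xi_1,\dots,\xi_m)\in S(\alpha)$ with
$$Q(U)\ge\sup_{S(\alpha)}Q-\varepsilon.\tag{10}$$
For $l=1,\dots,m-1$ set
$$\eta_l=\xi_l-\frac1{m-l}\sum_{i>l}\xi_i,\qquad t_l=\frac1{m-l+1},$$
and choose measurable unit fields $\nu_l$ with $\eta_l=|\eta_l|\nu_l$.

For each $k$ we split off the phases one at a time. Start from $A_1^k=\Omega$. Using Lemma 3, choose $E_l^k\subset A_l^k$ such that
$$\theta_l^k=1_{E_l^k}-t_l1_{A_l^k}\quad\text{satisfies}\quad\|\theta_l^k\|_{\nu_l}<1/k,$$
and put $A_{l+1}^k=A_l^k\setminus E_l^k$. Finally, let $E_m^k=A_m^k$ and $\omega_i^k=1_{E_i^k}$.

Each sequence $(\theta_l^k)_k$ is $\nu_l$-layered. By induction on $i$, $\omega_i^k\to1/m$ weakly\*. We also have
$$\sum_i\omega_i^k\xi_i=\nabla u+\sum_l\theta_l^k\eta_l,\qquad\theta_l^k=(1-t_l)\Big(\omega_l^k-\frac1{m-l}\sum_{i>l}\omega_i^k\Big),\tag{11}$$
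$$V=\frac1m\sum_l(1-t_l)|\eta_l|^2.\tag{12}$$
To check these identities, let $\bar\xi_l$ be the mean of $\xi_l,\dots,\xi_m$. Then $\bar\xi_1=\nabla u$, $\xi_l=\bar\xi_l+(1-t_l)\eta_l$ and $\bar\xi_{l+1}=\bar\xi_l-t_l\eta_l$.

Choose $\varphi_k\in C(\overline\Omega)$ with $1\le\varphi_k\le1+\varepsilon$ and $\varphi_k-\sum_i\omega_i^k\alpha_i\to0$ in measure. The weights $\lambda_k=\varphi_k\lambda$ belong to $\mathcal W$ and satisfy $\|\lambda_k-\lambda\|_\infty\le\varepsilon\|\lambda\|_\infty$. We claim that arbitrary minimizers $v_k$ of $J_{\lambda_k}$ satisfy
$$\limsup_k\Delta(v_k)\le\frac{n|\Omega|}m+C_m\sqrt\varepsilon.\tag{13}$$

*Step 3. The limit state.* By (L1) and (11), there are $z_k\rightharpoonup0$ in $W_0^{1,p}$ with
$$\nabla(u+z_k)-\sum_i\omega_i^k\xi_i\to0\quad\text{in }L^p.$$
Therefore
$$\limsup J_{\lambda_k}(v_k)\le\lim J_{\lambda_k}(u+z_k)=M(\alpha).$$

Pass to a subsequence that realizes the upper limit in (13) and along which $v_k\rightharpoonup u'$ and $\omega_i^k\nabla v_k\rightharpoonup\xi_i'/m$. Then $U'=(u',\xi_1',\dots,\xi_m')$ is a state. Applying (4) in each phase gives $\mathcal J_\alpha(U')\le\liminf J_{\lambda_k}(v_k)$. Hence $U'\in S(\alpha)$, and the equality case of Lemma 2 occurs in every phase. It follows that
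$$\lim\Delta(v_k)\le\frac1m\sum_i\int d(x,u',\xi_i').\tag{14}$$

We mark the quantities attached to $U'$ by primes, and write $j=j_u$, $j'=j_{u'}$. By (11),
$$\theta_l^k\nabla v_k\rightharpoonup\frac{1-t_l}m\,\eta_l'.$$
So (L2) shows that $\eta_l'$ is a.e. a multiple of $\nu_l$.

*Step 4. The limit state almost maximizes $Q$.* Write $h_i=h_i(U)=h_i(U')$. For $l<i$, convexity and (5) give
$$\frac{j\cdot(\xi_l-\xi_i)}{\lambda\alpha_i}\le h_l-h_i\le\frac{j\cdot(\xi_l-\xi_i)}{\lambda\alpha_l}.\tag{15}$$
Since $\alpha_l<\alpha_i$, this implies $j\cdot(\xi_l-\xi_i)\ge0$. If this quantity vanishes, then $\xi_l$ lies in the face through $\xi_i$. In that case $Dh$ takes the same value at both points, and (5) forces $j=0$. Thus $j\cdot\eta_l>0$ wherever $j\ne0$.

Put $\delta_l=h_l-\frac1{m-l}\sum_{i>l}h_i$. Averaging (15) over $i>l$, and doing the same for $U'$, we find that both $j\cdot\eta_l$ and $j'\cdot\eta_l'$ lie in the interval
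$$[\lambda\delta_l,\ (1+\varepsilon)\lambda\delta_l].$$
Where $j\neq0$, we have $j'\in\mathbb Rj$ by Lemma 4 and $\eta_l'\in\mathbb R\eta_l$ by Step 3. At these points,
$$\frac{|j'|\,|\eta_l'|}{|j|\,|\eta_l|}=\frac{j'\cdot\eta_l'}{j\cdot\eta_l}\ge\frac1{1+\varepsilon}.$$
By (12) and its analogue for $U'$,
$$Q(U')\ge\frac{Q(U)}{1+\varepsilon}.\tag{16}$$

*Step 5. Density.* Select measurably an optimal splitting of $\nabla u'(x)$ with the largest variance $V^*(x)$. Together with $u'$, it forms a state $U^*\in S(\alpha)$ with flux $j'$. By (10) and (16),
$$0\le Q(U^*)-Q(U')\le C_m\varepsilon .$$
The Cauchy–Schwarz inequality now gives
$$\int|j'|\sqrt{V^*-V'}\le\big(Q(U^*)-Q(U')\big)^{1/2}\big(Q(U^*)+Q(U')\big)^{1/2}\le C_m\sqrt\varepsilon .$$
By (5), $|Dh(x,u',\xi_i')|\le|j'|/\lambda$. Hence Lemma 5 yields
$$\frac1m\sum_id(x,u',\xi_i')\le\frac nm+\frac{|j'|}\lambda\sqrt{V^*-V'} .$$
Integrating and using (14), we obtain (13).

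Finally, choose $m$ with $n|\Omega|/m<\gamma/2$, and then any $\varepsilon$ with $C_m\sqrt\varepsilon<\gamma/2$. Since (13) holds for every choice of minimizers, $\lambda_k\in O_\gamma$ for all large $k$. As $\varepsilon$ can be arbitrarily small, $O_\gamma$ is dense. ∎

We can now solve problem (3).

**Theorem 2.** *Let $f$ be admissible, and suppose that $Z(x,s)$ is convex for a.e. $x$ and all $s$. Then the following hold for every $u_0\in W^{1,p}(\Omega)$.*

(i) *For all $\lambda$ in a dense $G_\delta$ subset $\mathcal W_0$ of $\mathcal W$, the integral $\int\lambda f(x,u,\nabla u)$ attains its minimum on $X_\partial$.*

(ii) *Problem (3) has a $\Lambda_w$-efficient, hence $\Lambda_s$-efficient, solution. Moreover,*
$$F(X_\partial)\subset\overline{\operatorname{co}}\big(F(\mathrm{Sol}_w)+\Lambda\big).\tag{17}$$

(iii) *If the sets $Z(x,s)$ are singletons, then for $\lambda\in\mathcal W_0$ every minimizing sequence in* (i) *is relatively compact in the norm of $W^{1,p}(\Omega)$.*

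*Proof.* Take $\mathcal W_0$ from Theorem 1 with $h=f^{**}$. Let $\lambda\in\mathcal W_0$ and let $u$ minimize $J_\lambda$. On $\operatorname{co}Z=Z$ we have $f=f^{**}$, so Theorem 1 gives $F(u)=h(x,u,\nabla u)$ a.e. For every $v\in X_\partial$,
$$\int\lambda F(u)=J_\lambda(u)\le J_\lambda(v)\le\int\lambda F(v).$$
This proves (i). By Remark 1, $u\in\mathrm{Sol}_w$.

Suppose that (17) fails at some $F(v)$. By the Hahn–Banach theorem, there is a non-negative $\mu\in L^\infty$ with
$$\int\mu F(v)<\inf_{u\in\mathrm{Sol}_w}\int\mu F(u).$$
Apply (i) in $L^\infty$ to find weights $\lambda_k$ with $1\le k(\lambda_k-\mu)\le2$ for which minimizers $u_k\in\mathrm{Sol}_w$ exist. By (1), $\int(\lambda_k-\mu)F(u_k)\ge-C/k$. Therefore
$$\int\mu F(u_k)\le\int\lambda_kF(v)+\frac Ck\longrightarrow\int\mu F(v),$$
a contradiction. This proves (ii).

For (iii), a minimizing sequence for $\int\lambda F$ is also minimizing for $J_\lambda$. Each of its subsequences has a further subsequence converging weakly to a minimizer $u$ of $J_\lambda$. Where $Dh(x,u,\nabla u)\ne0$, Theorem 1 gives $\rho=0$. Where $Dh=0$, the face is the singleton $Z$, so again $\rho=0$. By Lemma 2(c), the convergence is strong. ∎

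Theorem 2 applies to Example 1. That problem therefore has efficient solutions, and it has weighted minimizers for continuous weights arbitrarily close to $1$.

The condition on the minimum points is exact in the following sense.

**Theorem 3.** *Let $f_0:\mathbb R^n\to\mathbb R$ be differentiable, with $c|\xi|^p-C\le f_0(\xi)\le C(1+|\xi|^p)$. Consider all problems (3) with*
$$F(u)=f_0(\nabla u)+g(x,u),$$
*where $g$ is bounded and continuous and $u_0\in W^{1,p}(\Omega)$. The following are equivalent:*

(a) *the set $Z$ of global minimum points of $f_0$ is convex;*

(b) *for each of these problems, $\int\lambda F$ attains its minimum for a dense $G_\delta$ set of $\lambda\in\mathcal W$;*

(c) *each of these problems has a $\Lambda_w$-efficient solution;*

(d) *each of these problems has a $\Lambda_s$-efficient solution.*

*Proof.* Theorem 2 and Remark 1 give (a) ⇒ (b) ⇒ (c) ⇒ (d).

Suppose that $Z$ is not convex. Since it is closed, there are $\xi_\pm\in Z$ whose midpoint $\xi_0$ is not in $Z$. Take
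$$u_0(x)=\xi_0\cdot x,\qquad g(x,s)=\min\{1,|s-u_0(x)|\}.$$
Apply Lemma 3 and (L1) with $A=\Omega$, $t=1/2$ and $\beta\nu=\xi_+-\xi_-$. We obtain $z_k\rightharpoonup0$ such that $F(u_0+z_k)$ converges in $L^1$ to the constant $\min f_0$.

This constant is the least element of $\operatorname{cl}_sF(X_\partial)$. So a $\Lambda_s$-efficient solution $u$ would satisfy $F(u)=\min f_0$ a.e. That requires both $u=u_0$ and $\nabla u\in Z$, which is impossible. Thus (d) fails. ∎

We close with two examples. The first shows that differentiability cannot be omitted from Theorem 2(i).

**Example 2.** In Example 1, replace $W$ by $W(r_1,r_2)+(r_1-1)_+$. The origin is still the only minimum point, and still $F(u_k)\to1$.

The convex function $r^4+(r-1)_+$ has subdifferential $[4,5]$ at $r=1$. Hence, if $0.9<\lambda<1.1$,
$$\lambda F(u)\ge\lambda+\tfrac92(\partial_1u-1),$$
with equality only where $\partial_1u=1$. Integrating, we see that the infimum of $\int\lambda F$ is $\int\lambda$, and that only $u_0$ could attain it. But $F(u_0)=2$. So there is no minimizer for any weight in a neighbourhood of $1$.

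The second example shows that the existence of efficient solutions does not extend to vector-valued unknowns.

**Example 3.** Let $u=(u_1,u_2)\in W^{1,4}((0,1);\mathbb R^2)$, with $u(0)=(0,0)$ and $u(1)=(1,0)$. With the single-well polynomial $W$ of Example 1, put
$$F(u)=W(u_1',u_2')+u_2^4 .$$
Given $u$, apply Lemma 3 and (L1) with $t=1/2$, $\nu=1$ and $\beta=2u_1'$. We obtain $z_k\rightharpoonup0$ such that
$$F(u_1,z_k)\to(u_1')^4\le F(u)\quad\text{in }L^1 .$$
A $\Lambda_s$-efficient solution would therefore satisfy $u_2=0$ and $|u_2'|=|u_1'|$ a.e. This contradicts the boundary conditions, so $\mathrm{Sol}_s=\mathrm{Sol}_w=\emptyset$.
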